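# Ordinal Degree: The Dimension a Vector Space Needs to Rank Like a Probabilistic Query Operator

Claude

*Autonomous unpublished manuscript*

Inference networks can express vector space retrieval. We determine the cost of the converse. A query applies an operator to $n$ of $V$ terms, and a document may assign any beliefs to the terms. A vector model, with arbitrary encoders, must order correctly every pair of documents whose scores differ by more than $\varepsilon$. For every continuous, strictly increasing operator, the least dimension lies between $cV^{d-C\varepsilon}$ and $CV^d$. Here $d$ is an integer that we call the ordinal degree, and the constants depend on the operator. We compute $d$ for every monotone link matrix. For the sloped Boolean operators of Greiff, Croft and Turtle, with $n\ge3$ and slope strictly between 0 and 1, it equals $n$. Exact ranking by these operators requires one dimension per query, even with multi-vector scoring. Finally, for small fixed $\varepsilon$, odd $n\to\infty$ and $V\ge n^{11}$, the worst case over monotone PIC matrices is $V^{n^{1/2+o(1)}}$.

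Categories and Subject Descriptors: H.3.3 [**Information Storage and Retrieval**]: retrieval models

General Terms: Theory

Additional Key Words and Phrases: embedding dimension, inference networks, link matrices, PIC matrices, pnorm, ranking, vector space model.

## 1. INTRODUCTION

Greiff, Croft and Turtle [GCT99] introduced the PIC matrices to give the inference network Boolean operators as effective as the *pnorm* operators of the vector space model [SFW83]. Their experiments found the two about equally good, but they predicted that probability would prove a better foundation for retrieval than geometry. One half of a formal comparison was already available: the inference network can express the vector space model [TC92]. The other half is whether vectors can express the inference network, and at what cost. This matters more now that much retrieval is done with inner products of learned vectors.

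A retrieval system has to reproduce only the *order* of the documents, and this freedom can be worth a great deal. The score of the strict AND is a product of $n$ beliefs. Reproducing these scores for all queries over $V$ terms takes $\binom Vn$ dimensions. After taking logarithms, $V$ dimensions give the same ranking. A lower bound must exclude every such rescaling, including discontinuous ones that differ from query to query.

In this paper we obtain the following results. They concern models that must order all possible documents, except for pairs whose scores are within a tolerance $\varepsilon$.

—For any fixed continuous, strictly increasing operator, the dimension is $\Theta(V^d)$ when $\varepsilon\le1/\log V$, and at least $cV^{d-C\varepsilon}$ in general. The exponent $d$ is the least number such that the operator ranks like a sum of functions of $d$ arguments. Indexing $d$-tuples of terms is therefore optimal.

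—For monotone link matrices there is an algebraic formula for $d$. The only rescaling that is ever needed is a shifted logarithm.

—Among monotone PIC matrices, $d=1$ exactly for the averages and the product gates. The sloped operators with slope in $(0,1)$ and $n\ge3$ have $d=n$. At tolerance 0 they need exactly $\binom Vn$ dimensions, even if the inner product is replaced by any piecewise linear function.

—When the tolerance is a small constant and $n$ grows, the worst exponent among monotone PIC matrices is $n^{1/2+o(1)}$. The lower bound is proved for odd $n$ and $V\ge n^{11}$.

We first define the two models and review earlier bounds on dimension. We then give the results for a fixed operator, followed by those for long queries. The longer proofs are in the appendices.

## 2. QUERY OPERATORS AND VECTOR MODELS

A *document* is a vector $p\in(0,1)^V$ of beliefs, one for each term. A *query* $q$ is a tuple of $n$ distinct terms, and $p_q$ is the tuple of their beliefs. An *operator* is a continuous function $F:(0,1)^n\to\mathbb R$ that is strictly increasing in each argument. The *score* of $p$ for $q$ is $F(p_q)$.

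### 2.1 Link Matrices

A link matrix gives, for each set $R$ of parents, the probability $\alpha_R$ that the query is satisfied when exactly those parents are true. It defines the multilinear polynomial
$$F(x)=\sum_{R\subseteq\{1,\dots,n\}}\alpha_R\prod_{i\in R}x_i\prod_{i\notin R}(1-x_i).$$
We call the matrix *monotone* if $\alpha_R$ never decreases as $R$ grows and every parent affects some coefficient. Each derivative $\partial_iF$ is then positive on the open cube, so $F$ is an operator. In a *PIC matrix*, $\alpha_R=\alpha_{|R|}$ depends only on the number of true parents.

### 2.2 Vector Models

*Definition 2.2.1.* A *vector model of tolerance* $\varepsilon\ge0$ assigns vectors $u_q,v_p\in\mathbb R^D$ to all queries and documents so that $g_q(p)=\langle u_q,v_p\rangle$ satisfies
$$F(p_q)>F(p'_q)+\varepsilon\quad\Longrightarrow\quad g_q(p)>g_q(p').$$
The least possible $D\ge1$ is denoted $D_\varepsilon(F,V)$.

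Equivalently, in every finite collection, any document that the model ranks first scores within $\varepsilon$ of the best. Nothing is assumed about the continuity of the encoders, or about norms, margins or precision. Cosine similarity is a special case, and Euclidean distance is covered at the cost of one dimension.

For a link matrix, beliefs of exactly 0 or 1 can be admitted at the cost of doubling a positive tolerance. One encodes each such document by a sufficiently close interior one.

### 2.3 Local Functions

A function of $n$ arguments is *$k$-local* if it is a sum of functions that each depend on at most $k$ arguments. No regularity is required.

A *$k$-box* $B$ consists of the $2^k$ points obtained by allowing two values for each of $k$ arguments and fixing the rest. Write $\Delta_Bg$ for the alternating sum of $g$ over these vertices, with a plus sign at the top vertex.

A function is $k$-local if and only if $\Delta_Bg=0$ for every $(k+1)$-box. Necessity is clear. For sufficiency, fix a point $a$, and let $x^R$ agree with $x$ on $R$ and with $a$ elsewhere. Möbius inversion gives $g(x)=\sum_T\sum_{R\subseteq T}(-1)^{|T\setminus R|}g(x^R)$. The inner sums vanish for $|T|>k$, leaving
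$$g(x)=\sum_{|R|\le k}c_R\,g(x^R)\tag{1}$$
with integer constants $c_R$.

A $k$-local function $g=\sum_{|T|=k}h_T$ can be evaluated by an inner product. The document stores the value of each $h_T$ on each $k$-tuple of terms, and the query selects the entries it needs. The dimension is at most
$$\tbinom nkV^k\le V^{2k}.\tag{2}$$

## 3. EARLIER BOUNDS ON DIMENSION

Weller *et al.* [WBNL25] drew attention to dimension as a limit on embedding-based retrieval. Wang *et al.* [WYL26] show that $2k$ dimensions suffice to retrieve every set of $k$ documents when no margin is imposed, and Bangachev *et al.* [BBKP26] study the best margin attainable in a given dimension. These papers concern sets of relevant documents.

Jayaram [Jay26] and Jayaram *et al.* [JLMW26] prove lower bounds for approximating multi-vector *scores* by inner products. The first of these papers also shows that a monotone rescaling can improve the upper bound, and notes that its lower bound does not directly cover the rescaled embedding. Agarwal *et al.* [AAB26] obtain a bound for retrieval order, $2^{\Omega(n^{1/3})}$, for one AND–OR formula on $n$ Boolean inputs. Their bound goes through sign-rank, where the basic result is due to Razborov and Sherstov [RS10].

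Boolean inputs cannot give such a bound for PIC matrices. On documents with beliefs 0 and 1, every monotone PIC matrix is ranked correctly by counting terms. Rank up to monotone rescalings has also been studied as *monotone rank* [Lie24]. We know of no earlier result that determines the exponent of the ranking dimension for a general class of operators.

Several of our ingredients are borrowed. Local functions are the generalized additive utilities of Fishburn [Fis67]. The certificate in Lemma A1.2 is a cancellation condition in the sense of Scott [Sco64]. The alternative between sums and products, which appears here as the case $d=1$, is familiar from utility theory [Kee74] and from the work of Elekes and Rónyai [ER00]. Lemma A1.3 is a form of Sherstov's pattern matrix method [She11]. The main new steps are the control of the unknown rescalings in Appendix 1 and the classification for all $d$ in Appendix 2.

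## 4. ORDINAL DEGREE AND DIMENSION

### 4.1 Arbitrary Operators

*Definition 4.1.1.* The *ordinal degree* $d(F)$ is the least $k$ for which some $k$-local function $g$ satisfies $F(x)>F(y)\Rightarrow g(x)>g(y)$ on the open cube.

Clearly $1\le d(F)\le n$.

THEOREM 4.1.2. *Let $F$ be continuous and strictly increasing in each argument, and let $d=d(F)$. There are $c,C>0$, depending only on $F$, such that for all $V\ge n$ and $\varepsilon\ge0$,*
$$cV^{d-C\varepsilon}\le D_\varepsilon(F,V)\le CV^d .$$
*In particular, $D_\varepsilon(F,V)=\Theta(V^d)$ for $\varepsilon\le1/\log V$.*

The upper bound is (2). The lower bound is proved in Appendix 1, along the following lines. A model induces, for each query, a rescaling from scores to inner products. If most of these rescalings grow very fast, the matrix of inner products contains a large diagonally dominant submatrix. Otherwise there is a range of scores near whose ends many of them grow slowly. On that range a model of low dimension must be nearly $(d-1)$-local, which contradicts the definition of $d$.

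### 4.2 Link Matrices

Let the *width* $w(F)$ be the least $k$ such that, for some real $c$, the polynomial $F-c$ is a product of real polynomials that each involve at most $k$ variables.

THEOREM 4.2.1. *For every monotone link matrix, $d(F)=\min\{\deg F,\ w(F)\}$.*

This rests on the following lemma, proved in Appendix 2. We write $\partial_T=\prod_{i\in T}\partial_i$.

LEMMA 4.2.2. *Let $F$ come from a monotone link matrix, let $U\subseteq(0,1)^n$ be a product of open intervals, and let $k\ge1$. Suppose that $\varphi$ is strictly increasing on $F(U)$ and that $\partial_T(\varphi\circ F)=0$ on $U$, in the sense of distributions, whenever $|T|=k+1$. Then $\min\{\deg F,w(F)\}\le k$.*

PROOF OF THEOREM 4.2.1. The polynomial $F$ is itself $(\deg F)$-local. Suppose $w(F)<n$, and write $F-c=\prod_jG_j$ accordingly. There are at least two nonconstant factors, and they involve disjoint sets of variables because $F$ is multilinear. If $x_i$ occurs in $G_l$, then $0<\partial_iF=\partial_iG_l\prod_{j\ne l}G_j$. So no factor vanishes on the open cube. With the appropriate sign, $\pm\sum_j\log|G_j|$ is a strictly increasing function of $F$, and it is $w(F)$-local.

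Conversely, let $g$ be as in Definition 4.1.1. Let $\varphi(t)$ be its value at the point $(s,\dots,s)$ of score $t$. Then $\varphi$ is strictly increasing, and $g(x)=\varphi(F(x))$ whenever $\varphi$ is continuous at $F(x)$. This excludes countably many level sets of $F$, which form a null set. The mixed differences of $g$ in any $k+1$ variables vanish, so the corresponding derivatives of $\varphi\circ F$ vanish. Lemma 4.2.2 applies. □

### 4.3 PIC Matrices

Call a PIC matrix *geometric* if $\alpha_j=c+\lambda a^{n-j}b^j$ for real constants $a,b,c,\lambda$, with $0^0=1$. This includes the strict AND, the strict OR and the symmetric noisy-or.

COROLLARY 4.3.1. *A monotone PIC matrix has ordinal degree 1 if it is geometric. Otherwise its ordinal degree is the largest $j$ for which the $j$th forward difference $\Delta^j\alpha_0$ is nonzero.*

PROOF. Newton's interpolation formula gives $F=\sum_j(\Delta^j\alpha_0)e_j$, where $e_j$ is the $j$th elementary symmetric polynomial. This identifies $\deg F$.

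The irreducible factors of $F-c$ partition the variables, and the partition is invariant under all permutations. It therefore has either one block or $n$ blocks. In the second case symmetry gives $F-c=\lambda\prod_i(a(1-x_i)+bx_i)$, which is the geometric case. Otherwise $w(F)=n$. □

| Operator | Coefficients | Ordinal degree |
|---|---|---|
| SUM | $\alpha_j=j/n$ | 1 |
| strict AND, strict OR | geometric | 1 |
| one *pnorm* AND or OR, finite $p$ | — | 1 |
| sloped AND, $0<\gamma<1$, $n\ge3$ | $\alpha_j=\gamma j/n$ for $j<n$; $\alpha_n=1$ | $n$ |
| sloped OR, $0<\gamma<1$, $n\ge3$ | $\alpha_0=0$; $\alpha_j=1-\gamma(n-j)/n$ for $j>0$ | $n$ |
| AND with $\gamma=2$, $n\ge4$ | $\alpha_j=\min(1,2j/n)$ | $2\lfloor n/2\rfloor$ |

Table I. Ordinal degrees of operators considered in [GCT99]

A single *pnorm* operator ranks like $\sum x_i^p$ or $-\sum(1-x_i)^p$. In the last three rows two consecutive increments are equal and nonzero, so the matrix is not geometric. The sloped operators are mixtures of SUM and a strict operator, and so have degree $n$.

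In the last row, for $n=2k$, the only nonzero second difference is at $k-1$, whence $\Delta^n\alpha_0\ne0$. For $n=2k+1$ there are two equal ones, at $k-1$ and $k$. They cancel in $\Delta^n\alpha_0$ but not in $\Delta^{n-1}\alpha_0$.

### 4.4 Piecewise Linear Scoring

Suppose that $g_q(p)=\Phi_q(v_p)$, where $v_p\in\mathbb R^D$ and each $\Phi_q$ has finitely many affine pieces. This covers multi-vector scoring by sums of maxima [KZ20], with $D$ the total number of reals stored per document. It also covers a separate ReLU network of any size for each query.

THEOREM 4.4.1. *Let $F$ be a monotone PIC matrix with $d(F)=n\ge2$. Every piecewise linear model of tolerance 0 has $D\ge\binom Vn$. In particular, $D_0(F,V)=\binom Vn$.*

PROOF. By symmetry, queries may be regarded as sets. Storing all their scores gives the upper bound.

Classify the documents by the piece used for each query. There are finitely many classes, so one class $A$ is dense in some product $U$ of open intervals. On $A$, every $g_q$ is affine in $v_p$. If $D<\binom Vn$, some nontrivial combination $\sum c_qg_q$ is constant on $A$.

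Put $\varphi_q(t)=\sup\{g_q(p):p\in A,\ F(p_q)<t\}$. This is finite and strictly increasing on the open interval of scores attained in $U$. For almost every $p\in U$, each $\varphi_q$ is continuous at $F(p_q)$. Approaching such a point from within $A$ shows that $\sum c_q\varphi_q(F(p_q))$ is constant almost everywhere.

Choose $q$ with $c_q\ne0$ and differentiate once in each of its $n$ variables. Every other summand disappears. Lemma 4.2.2 with $k=n-1$ then gives $d(F)<n$, a contradiction. □

## 5. LONG QUERIES

Theorem 4.1.2 fixes the operator and then takes the tolerance small. We now fix the tolerance and let the query grow. The *sloped majority* $F_n$ is the PIC matrix
$$\alpha_j=\frac{j}{2n}+\frac12\,\mathbf 1[j>n/2].$$

THEOREM 5.1. *There are absolute constants $\varepsilon_0,c>0$ such that $D_{\varepsilon_0}(F_n,V)\ge V^{c\sqrt n}$ for all sufficiently large odd $n$ and all $V\ge n^{11}$.*

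The proof, in Appendix 3, uses only the beliefs $0$, $\frac12$ and $1$, admitted as in Section 2.2. With 0 and 1 alone, $V$ dimensions suffice. One intermediate degree of belief therefore raises the exponent from 1 to at least a constant times $\sqrt n$.

No monotone PIC matrix is substantially harder. The following is proved in Appendix 4.

THEOREM 5.2. *Fix $\varepsilon,\tau>0$. For all sufficiently large $n$, every monotone PIC matrix on $n$ parents satisfies $D_\varepsilon(F,V)\le V^{n^{1/2+\tau}}$ for all $V\ge n$.*

## 6. CONCLUSIONS

### 6.1 Probability and Geometry

The best overall settings in [GCT99] were $\gamma_{and}=2$ and $\gamma_{or}=0.6$. For $n\ge4$, these operators have ordinal degree $n$ or $n-1$. The strict operators they replaced have ordinal degree 1, as does a single *pnorm* operator. A change that keeps evaluation cheap in the inference network can thus make exact ranking by vectors as costly as storing the answer to every query.

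### 6.2 Scope

Our lower bounds apply to models that must order all documents. An encoder fitted to one collection, or allowed to fail on some well-separated pairs, may do better. The constants in Theorem 4.1.2 come from a compactness argument and are not explicit. Theorem 4.4.1 is proved only for tolerance 0.

### 6.3 Future Work

We do not know whether the loss $C\varepsilon$ in the exponent is necessary for small fixed $\varepsilon$. It would also be useful to determine the dimension when the model need only separate the documents above one threshold from those below it. That is a question about sign-rank, and our proof relies on having many levels of score.

## APPENDIX

## 1. PROOF OF THEOREM 4.1.2

Throughout, $d=d(F)$. The range $I$ of $F$ is an open interval, and each of its values is attained at exactly one diagonal point $(s,\dots,s)$.

### 1.1 Three Lemmas

LEMMA A1.1. *Let $K\subset I$ be compact and let $\ell>0$. There is $\delta'>0$ such that every $t\in K$ has:*

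—*an upper $d$-box, whose top vertex scores $t$ and whose other vertices score in $[t-\ell,t-\delta']$;*

—*a lower $d$-box, whose bottom vertex scores $t$ and whose other vertices score in $[t+\delta',t+\ell]$.*

*Both boxes vary the first $d$ arguments.*

PROOF. Start at the diagonal point of score $t$, and lower or raise the first $d$ coordinates by a fixed small amount. These diagonal points form a compact set. Uniform continuity gives the bound $\ell$. Strict monotonicity and compactness give $\delta'$. □

LEMMA A1.2. *There are a finite set $\Sigma\subset(0,1)$, a nonempty list of pairs $x^l,y^l\in\Sigma^n$ with $F(x^l)>F(y^l)$, and weights $\lambda_l>0$, such that*
$$\sum_l\lambda_l\big(h(x^l)-h(y^l)\big)=0\quad\text{for every $(d-1)$-local }h.\tag{3}$$

PROOF. First observe that a set $P$ of points is the whole cube if it has three properties:

(i) it contains two points of different scores;

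(ii) it contains every point whose score is strictly between the scores of two of its points;

(iii) whenever it contains all but one vertex of a $d$-box, it contains the last.

Indeed, let $a$ and $b$ be the infimum and supremum of $F(P)$. By (ii), $P$ contains all points with score in $(a,b)$. If $b\in I$, Lemma A1.1 gives a box whose top scores slightly more than $b$ and whose other vertices score in $(a,b)$. This contradicts (iii). The same argument applies to $a$, so $(a,b)=I$.

Now suppose that for every finite $\Sigma$ some $(d-1)$-local $g_\Sigma$ preserves the strict order of $F$ on $\Sigma^n$. Fix points $x^-,x^+$ with $F(x^-)<F(x^+)$. For $\Sigma$ containing their coordinates, normalize so that $g_\Sigma(x^-)=0$ and $g_\Sigma(x^+)=1$. Direct the sets $\Sigma$ by inclusion. By Tychonoff's theorem, a subnet converges pointwise to a function $g$ with values in $[-\infty,\infty]$. It satisfies $F(x)>F(y)\Rightarrow g(x)\ge g(y)$.

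The set where $g$ is finite has properties (i)–(iii), the last because $\Delta_Bg_\Sigma=0$. So $g$ is finite everywhere. Its $d$-box differences vanish, so it is $(d-1)$-local.

If $F(x)>F(y)$ and $g(x)=g(y)$, then this level set of $g$ also has properties (i)–(iii). That is impossible, since $g(x^-)\ne g(x^+)$. Thus $g$ preserves the strict order on the whole cube, contrary to the definition of $d$.

Hence, for some finite $\Sigma$, no $(d-1)$-local $h$ satisfies all the strict inequalities that $F$ imposes on $\Sigma^n$. Gordan's theorem of the alternative gives (3). □

For the next lemma, set aside $n$ disjoint groups of $M=rm$ terms. Consider only the $M^n$ queries whose $i$th term comes from group $i$, with the uniform distribution. Terms outside the groups always have belief $\frac12$.

Let $k\le n$, and let $\sigma_1,\dots,\sigma_k$ map $\mathbb Z_r$ to beliefs. Label the terms in each group by pairs $(j,w)\in\{1,\dots,m\}\times\mathbb Z_r$. For $\xi\in\mathbb Z_r^{k\times m}$, the *pattern document* $p(\xi)$ gives belief $\sigma_i(\xi_{ij}+w)$ to term $(j,w)$ of group $i\le k$. All terms of a group $i>k$ get a fixed belief, which may depend on $i$.

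A query $q=((j_i,w_i))_i$ sees the beliefs $\sigma_i(z_i)$, where $z=z(q,\xi)$ is given by $z_i=\xi_{ij_i}+w_i$. Let $\bar g_q(z)$ be the average of $g_q(p(\xi))$ over the $\xi$ with $z(q,\xi)=z$.

LEMMA A1.3. *Let $d\ge1$, and let $\psi:\mathbb Z_r^k\to\mathbb R$ be orthogonal to all $(d-1)$-local functions. For a model of dimension $D$, let $R_q>0$ be at least the difference between the largest and smallest values of $g_q$ on pattern documents. Then*
$$\mathbb E_q\Big(\frac1{R_q}\sum_z\psi(z)\bar g_q(z)\Big)^2\le\|\psi\|_1^2\,\frac{D+1}{m^d}.$$

PROOF. Work with complex functions of a uniformly random $\xi$. Let $\Pi$ be the orthogonal projection onto the span of the constants and the $D$ coordinates of $v_{p(\xi)}$. The function $(g_q-\min g_q)/R_q$ lies in this span and has norm at most 1. Since $\sum\psi=0$, the quantity being squared is the inner product of this function with $f_q(\xi)=r^k\psi(z(q,\xi))$. It therefore suffices to bound $\mathbb E_q\|\Pi f_q\|^2$.

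Let $\omega=e^{2\pi\mathrm i/r}$. Fourier expansion gives
$$f_q=\sum_{a\in\mathbb Z_r^k}c_a\,\omega^{a\cdot w}\chi_{a,j},\qquad\chi_{a,j}(\xi)=\omega^{\sum_ia_i\xi_{ij_i}}.$$
Here $|c_a|\le\|\psi\|_1$, and $c_a=0$ unless $a$ has at least $d$ nonzero entries. Averaging $\|\Pi f_q\|^2$ over $w$ gives $\sum_a|c_a|^2\|\Pi\chi_{a,j}\|^2$. As $j$ varies, any given character occurs in this sum with a nonzero coefficient with probability at most $m^{-d}$. The characters form an orthonormal basis, so $\sum_\chi\|\Pi\chi\|^2\le D+1$. □

### 1.2 The Lower Bound

**Constants.** Take the certificate (3), scaled so that $\lambda_1=1$. Enlarge $\Sigma$ so that $r=|\Sigma|$ is even. Let $K$ be the smallest interval containing $F(\Sigma^n)$, and let $J_0$ be the middle third of $[F(y^1),F(x^1)]$. For $J=[a,b]$, write $J^s=[a-s,b+s]$.

Apply Lemma A1.1 to a compact neighborhood of $K$ in $I$, with $\ell=|J_0|/2$. Choose $0<\delta\le\delta'/3$ so that $K^{4\delta}$ lies in that neighborhood and every gap $F(x^l)-F(y^l)$ is at least $\delta$. Then $|J_0|\ge6\delta$, and the following holds.

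(∗) If $J_0\subseteq[a,b]\subseteq K$, then an upper box with top score in $[b,b+2\delta]$ has all its other scores in $[a+\delta,b-\delta]$. So does a lower box with bottom score in $[a-2\delta,a]$.

All these choices depend only on $F$.

We may assume $0<\varepsilon\le\delta/4$ and $V\ge2nr$. Larger $\varepsilon$ and smaller $V$ are covered by adjusting $C$ and $c$, and the case $\varepsilon=0$ follows by letting $\varepsilon$ decrease to 0. Fix a model of dimension $D$, and put
$$\eta=2\varepsilon,\qquad m=\lfloor V/(nr)\rfloor,\qquad M=rm,\qquad\rho^2=(D+1)/m^d.$$
If $\rho^2>\frac14$ we are done, so assume $\rho^2\le\frac14$.

**Rescalings.** For $t\in K^{3\delta}$, define
$$\varphi_q(t)=\sup\{g_q(p):F(p_q)\le t\}.$$
This is nondecreasing. It is finite because some document scores more than $t+\varepsilon$. A document of score $t\in K^{2\delta}$ satisfies
$$\varphi_q(t-\eta)\le g_q(p)\le\varphi_q(t).\tag{4}$$
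For $J=[a,b]$, write $\varphi_q[J]=\varphi_q(b)-\varphi_q(a)$. Comparing documents of scores $\min K+\eta$ and $\max K$ shows that $\varphi_q[K]>0$.

**Step 1: at least half of the queries satisfy $\varphi_q[K^\delta]\le2m^d\varphi_q[K]$.**

Write $K=[a,b]$. Call $q$ *steep* if $\varphi_q(b+\delta)-\varphi_q(a)>m^d\varphi_q[K]$. Take the upper box with top score $b+\delta+\eta$. Let $y$ be its top vertex and $x$ its bottom vertex. Let the document $p^q$ give belief $y_i$ to the $i$th term of $q$ for $i\le d$, and belief $x_i$ to every other term of each group $i$.

Suppose there are $D+2$ steep queries, no two of which agree in all their first $d$ terms. On these queries the matrix
$$A(q,q')=g_q(p^{q'})-\varphi_q(a)$$
has rank at most $D+1$. By (4), the diagonal entry in row $q$ exceeds $m^d\varphi_q[K]\ge(D+1)\varphi_q[K]$. For $q'\ne q$, the query $q$ sees a vertex other than the top, so (∗) and (4) put the entry in $[0,\varphi_q[K]]$. The matrix is strictly diagonally dominant and hence nonsingular, a contradiction.

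The steep queries thus form a fraction at most $(D+1)/M^d\le\frac14$. The same argument, with the lower box of bottom score $a-\delta$, shows that
$$\varphi_q(b)-\varphi_q(a-\delta)>m^d\varphi_q[K]$$
for at most a quarter of the queries. For the remaining queries, adding the two reverse inequalities proves the claim.

**Step 2: a place of slow growth.**

Let $N=\lfloor\delta/(2\eta)\rfloor\ge\delta/(8\varepsilon)$ and $\Lambda=(2m^d)^{2/N}$. For each query supplied by Step 1, the $N$ ratios
$$\varphi_q[K^{2\eta(j+1)}]\big/\varphi_q[K^{2\eta j}],\qquad0\le j<N,$$
are at least 1 and have product at most $2m^d$. At least half of them are therefore at most $\Lambda$. By averaging, there is a single $s\in[0,\delta-2\eta]$ such that at least a quarter of all queries satisfy
$$R_q:=\varphi_q[K^{s+2\eta}]\le\Lambda\,\varphi_q[K^s].\tag{5}$$

**Step 3: propagation.**

Choose intervals
$$J_0\subseteq J_1\subseteq\dots\subseteq J_L=K\subseteq J_{L+1}=K^s,$$
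moving each endpoint by at most $\delta$ at each step. The number $L$ depends only on $F$. For each $i\le L$, take the upper box with top score $\max J_{i+1}+\eta$ and the lower box with bottom score $\min J_{i+1}$.

Apply Lemma A1.3 to the certificate (3), identifying $\Sigma$ with $\mathbb Z_r$. Apply it also to the alternating sum on each of these boxes, with $k=d$, alphabet $\mathbb Z_2$, and $M/2\ge m$ in place of $m$. All the scores involved lie in $K^{s+\eta}$, so by (4) the number $R_q$ in (5) is admissible each time.

The $2L+3$ resulting expectations sum to $O(\rho^2)$. Hence some query $q$ satisfying (5) makes every one of the sums $\sum\psi\bar g_q$ at most
$$E=C_1\rho R_q$$
in absolute value, where $C_1$ depends only on $F$. Fix this query.

In the sum for the certificate, each term $\lambda_l(\bar g_q(x^l)-\bar g_q(y^l))$ is positive, because each gap exceeds $\varepsilon$. By (4), the first term is at least $\varphi_q[J_0]$. So $\varphi_q[J_0]\le E$.

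Next write $J_i=[a,b]$ and $J_{i+1}=[a',b']$. On the upper box, $\bar g_q$ is at least $\varphi_q(b')$ at the top and lies in $[\varphi_q(a),\varphi_q(b)]$ at the other vertices. Since the signs sum to zero,
$$\varphi_q(b')-\varphi_q(a)\le2^d\varphi_q[J_i]+E.$$
The lower box gives the same bound for $\varphi_q(b)-\varphi_q(a')$. Hence
$$\varphi_q[J_{i+1}]\le2^{d+1}\varphi_q[J_i]+2E.$$

Iterating, and then using (5), we obtain
$$0<\varphi_q[K^s]\le C_2\rho R_q\le C_2\rho\Lambda\,\varphi_q[K^s],$$
with $C_2$ depending only on $F$. Therefore $\rho\ge1/(C_2\Lambda)$, that is,
$$D+1\ge C_2^{-2}\,m^d\,(2m^d)^{-32\varepsilon/\delta}.$$
Since $m=\Theta(V)$, the theorem follows. □

## 2. PROOF OF LEMMA 4.2.2

Suppose that $\deg F>k$ and $w(F)>k$. In particular $n>k$. Fix $a\in U$, put $t_0=F(a)$, and let $L$ be the complex line through $a$ parallel to the first axis. Since $\partial_1F(a)>0$, the restriction of $F$ to $L$ is an affine bijection onto $\mathbb C$.

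**Step 1: $\varphi$ is analytic.** For $T=\{1,\dots,k+1\}$, the chain rule gives
$$\sum_{j=1}^{k+1}B_j(x)\,\varphi^{(j)}(F(x))=0,$$
where the $B_j$ are polynomials and $B_{k+1}=\prod_{i\in T}\partial_iF>0$. The chain rule is valid for distributions because $(t,x_2,\dots,x_n)$, with $t=F(x)$, is a smooth coordinate system near $a$.

Pair the equation with a test function of $t$. The result is a smooth function of $x_2,\dots,x_n$ that vanishes identically, so we may set $x_i=a_i$ for $i\ge2$. On that line $x_1$ is affine in $t$. Thus, near $t_0$, $\varphi$ satisfies a linear ordinary differential equation with polynomial coefficients, whose leading coefficient is nonzero at $t_0$.

Distribution solutions of such an equation are classical and analytic. So $\varphi$ agrees almost everywhere near $t_0$ with a nonconstant analytic function, which we also call $\varphi$. It can be continued along every path in $\mathbb C\setminus Z$, where $Z$ is the finite set of zeros of the leading coefficient.

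Near $a$, the $(k+1)$-box differences of $\varphi\circ F$ vanish. Writing $F_R(x)=F(x^R)$, identity (1) becomes
$$\varphi(F(x))=\sum_{|R|\le k}c_R\,\varphi(F_R(x)).\tag{6}$$
By the identity theorem, this holds in a complex neighborhood of $a$.

**Step 2: for every $c\in\mathbb C$, some complex irreducible factor of $F-c$ involves more than $k$ variables.**

This is clear if $F-c$ is irreducible. Otherwise the factors involve disjoint sets of variables. If $x_i$ and $x_j$ lie in different factors, then
$$(F-c)\,\partial_i\partial_jF=\partial_iF\,\partial_jF.$$
Evaluating at $a$ shows that $c$ is real. Each factor is then a multiple of a real polynomial, as one sees by giving generic real values to the other variables. The claim follows from $w(F)>k$.

**Step 3: $\varphi$ is entire.** Put
$$H=\prod_{|R|\le k}\ \prod_{z\in Z}(F_R-z),\qquad\Omega=\{x\in\mathbb C^n:H(x)\ne0\},\qquad\Omega'=\Omega\setminus F^{-1}(Z).$$
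The set $\Omega'$ contains $a$. It is connected, being the complement of the zero set of a nonzero polynomial. Both sides of (6) can be continued along paths in $\Omega'$, and the right side along paths in $\Omega$.

Fix $c\in Z$. Let $G$ be a factor of $F-c$ given by Step 2, and let $x_i$ occur in it. Then $G$ does not divide $H$, whose irreducible factors each involve at most $k$ variables. Nor does it divide $\partial_iF$, which is nonzero and free of $x_i$. By the Nullstellensatz there is $x^*\in\Omega$ with $F(x^*)=c$ and $\partial_iF(x^*)\ne0$.

Take a small disc $W\subset\Omega$ around $x^*$ in the complex line parallel to the $i$th axis. Then $F$ maps $W$ affinely onto a disc around $c$ that contains no other point of $Z$. Choose $x^\circ\in W\setminus\{x^*\}$ and a path $\beta$ from $a$ to $x^\circ$ in $\Omega'$.

Every branch of $\varphi$ at $F(x^\circ)$ is obtained by following a loop at $t_0$ in $\mathbb C\setminus Z$ and then the path $F\circ\beta$. Only finitely many points of $L$ lie outside $\Omega'$. After a small perturbation, the loop is therefore the image under $F$ of a loop in $L\cap\Omega'$.

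Continue (6) along this lifted loop and then along $\beta$. The right side extends holomorphically over all of $W$, because $W\subset\Omega$. Hence the chosen branch of $\varphi$ extends holomorphically across $c$.

This holds for every branch and every $c\in Z$. So $\varphi$ has no monodromy and only removable singularities. It is entire, and (6) holds on all of $\mathbb C^n$.

**Step 4: $\varphi$ is constant.** Let $\mu(s)=\max_{|t|\le s}|\varphi(t)|$. Choose $\xi\in\mathbb C^n$ so that $F(\lambda\xi)$ has degree $\deg F\ge k+1$ in $\lambda$.

For large $s$, Rouché's theorem shows that the values $F(\lambda\xi)$ with $|\lambda|\le s$ cover a disc about 0 of radius $c_1s^{k+1}$, for a constant $c_1>0$. For the same $\lambda$, we have $|F_R(\lambda\xi)|\le c_2s^k$. By (6),
$$\mu(c_1s^{k+1})\le c_3\,\mu(c_2s^k).$$
Consequently $\mu(s^\theta)\le c_3\mu(s)$ for all large $s$, where $\theta=1+1/(2k)$. Iteration gives $\mu(s)\le(\log s)^{O(1)}$. By Cauchy's estimates $\varphi$ is constant, a contradiction. □

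## 3. PROOF OF THEOREM 5.1

We need two standard facts about polynomials bounded at integer points. The arguments are those of [EZ64] and [Pat92].

LEMMA A3.1. *Let $Q$ be a real polynomial of degree at most $t$, where $t\ge1$.*

(a) *If $|Q|\le B$ at $0,1,\dots,N$ and $t^2\le N/2$, then $|Q(-1)|\le9B$.*

(b) *If $|Q|\le B$ at the integers $-A,\dots,A$ and $t\le A/30$, then $|Q(1)-Q(-1)|\le240\,tB/A$.*

PROOF. (a) On $[0,N]$, Markov's inequality gives $|Q'|\le(2t^2/N)\|Q\|_\infty\le\|Q\|_\infty$. Every point is within $\frac12$ of an integer, so $\|Q\|_\infty\le2B$. The extremal property of Chebyshev polynomials then gives $|Q(-1)|\le2Be^{2t/\sqrt N}\le9B$.

(b) Interpolate at $t+1$ integers spaced $\lfloor2A/t\rfloor\ge A/t$ apart. This gives $|Q|\le B(4t)^t/t!\le11^tB$ on $[-A,A]$. Hence
$$\tilde Q(x)=Q(x)(1-x^2/A^2)^{9t}$$
is bounded by $B$ both at the integers of $[-A,A]$ and for $A/2\le|x|\le A$.

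For $|x|\le3A/4$, Bernstein's inequality gives $|\tilde Q'|\le(30t/A)\|\tilde Q\|_\infty$, with the norm taken over $[-A,A]$. As in (a), $\|\tilde Q\|_\infty\le2B$. So $|\tilde Q(1)-\tilde Q(-1)|\le120tB/A$. Finally, $(1-A^{-2})^{9t}\ge\frac12$. □

**Setting.** Let $S_h$ be a sum of $h$ independent fair signs, and put $\pi(a,h)=\Pr(a+S_h>0)$. For each integer $a$, the number $\pi(a,a^2+1)$ is strictly between 0 and 1. By the central limit theorem, so are its limits as $a\to\pm\infty$. Thus it always lies in $[\kappa,1-\kappa]$, for an absolute constant $\kappa>0$.

Put $\varepsilon=\min(1/40,\kappa/4)$ and $\varepsilon_0=\varepsilon/2$. By Section 2.2, we may work with tolerance $\varepsilon$ and beliefs in $[0,1]$.

Let $m=\lfloor V/(3n)\rfloor$ and $M=3m$, and form groups of $M$ terms as in Appendix 1. For large $n$, we have $m\ge\max(n^9,\sqrt V)$. Let $d=\lfloor c_1\sqrt n\rfloor$, where $c_1$ is a sufficiently small absolute constant. It suffices to derive a contradiction from
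$$D+1\le m^{d/6}.$$

**Step 1: controlling the range.** For $b\in\{0,1\}$, let $p^{q,b}$ give belief $b$ to the terms of $q$ and $\frac12$ to all other terms. Its score for $q$ is $b$. Put
$$R_q=g_q(p^{q,1})-g_q(p^{q,0})>0.$$
Let $W_q$ be the supremum minus the infimum of $g_q$ over documents with scores in $[\frac3{16},\frac{13}{16}]$. Call $q$ *good* if $R_q\le DW_q$, and *bad* otherwise.

Call two queries *far* if they share at most $n/4$ terms. If $q$ and $q'$ are far, both $p^{q',0}$ and $p^{q',1}$ score in $[\frac3{16},\frac{13}{16}]$ for $q$. The matrix $g_q(p^{q',1})-g_q(p^{q',0})$ has rank at most $D$. On $D+1$ pairwise far bad queries it would be strictly diagonally dominant.

A maximal pairwise far set of bad queries therefore has at most $D$ members. Each query is far from all but a fraction $2^nM^{-n/4}$ of the queries. So the bad fraction is at most $D\,2^nM^{-n/4}\le\frac12$.

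**Step 2: passing to a polynomial.** Choose an odd $k$ with $|k-n/2|\le1$. Use pattern documents in which the first $k$ positions take the beliefs $0,\frac12,1$. Fix half of the other positions at 0 and half at 1.

Among the first $k$ positions, let $a$ be the number of ones minus the number of zeros, and let $h$ be the number of halves. The possible pairs are those with $h\ge0$, $|a|+h\le k$ and $a+h$ odd. The score is
$$\frac14+\frac a{4n}+\frac{\pi(a,h)}2.\tag{7}$$
Its extremes are $\frac78+o(1)$ and $\frac18+o(1)$, at $(a,h)=(\pm k,0)$. These are more than $\varepsilon$ from 1 and 0, so $R_q$ is admissible in Lemma A1.3. They are also more than $\varepsilon$ outside $[\frac3{16},\frac{13}{16}]$.

Let $H$ be the average of $\bar g_q/R_q$ over the good queries, and put $E=2\sqrt{(D+1)/m^d}$. By Lemma A1.3, $|\sum\psi H|\le E\|\psi\|_1$ for every $\psi$ orthogonal to the $(d-1)$-local functions. By linear programming duality, $H$ is uniformly within $E$ of a $(d-1)$-local function.

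Average both functions over all permutations of the $k$ positions, as in [MP69]. The first becomes a function $H(a,h)$. The second becomes a polynomial $P(a,h)$ of total degree less than $d$. They have the following properties:

—$|H-P|\le E$ at all possible pairs, and $DE\le2m^{-d/4}$;

—$H$ preserves the order of pairs whose scores (7) differ by more than $\varepsilon$;

—$H(k,0)-H(-k,0)\ge1/D$, because $W_q/R_q\ge1/D$ for good $q$.

**Step 3: the error is negligible.** We have $\pi(1,2)=\frac34$ and $\pi(-1,2)=\frac14$. Hence $G=H(1,2)-H(-1,2)$ is positive.

Let $h_0$ be an even integer nearest $k/2$, and consider the $d\times d$ grid
$$a\in\{1,3,\dots,2d-1\},\qquad h\in\{h_0,h_0+2,\dots,h_0+2d-2\}.$$
On this grid $|\pi-\frac12|=O(d/\sqrt n)\le\frac18$. So $H$ lies there between $H(-1,2)$ and $H(1,2)$.

Lagrange interpolation in each variable now gives
$$|P-H(-1,2)|\le d^2n^{2d-2}(G+E)$$
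at all possible pairs. It follows that $1/D\le n^{2d}(G+E)$. If $G\le100E$, this would give $1\le202\,n^{2d}m^{-d/4}$, which is false for large $n$ since $m\ge n^9$.

We may therefore shift and rescale $H$ and $P$ so that
$$H(-1,2)=0,\qquad H(1,2)=1,\qquad|H-P|\le0.01.$$

**Step 4: two lines and a parabola.** For even $h\ge4$, we have $\pi(\pm1,h)\in[\frac5{16},\frac{11}{16}]$. Hence $0\le H(\pm1,h)\le1$ for $h=2,4,\dots,k-1$. Apply Lemma A3.1(a) to the polynomials $i\mapsto P(\pm1,2i+2)$. This gives $|H(\pm1,0)|\le10$.

Now let $A=\lfloor\sqrt k/2\rfloor$. For every integer $a$ with $|a|\le A$, the pair $(a,a^2+1)$ is possible. Since $\pi(1,0)=1$ and $\pi(-1,0)=0$, the choice of $\kappa$ places $H(a,a^2+1)$ between $H(-1,0)$ and $H(1,0)$.

So $Q(a)=P(a,a^2+1)$ has degree less than $2d$ and is bounded by 11 at these integers. Yet $Q(1)-Q(-1)\ge0.98$. For small $c_1$, this contradicts Lemma A3.1(b). □

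## 4. PROOF OF THEOREM 5.2

By (2), it suffices to construct a $\lfloor n^{1/2+\tau}/2\rfloor$-local function $g$ such that $F(x)>F(y)+\varepsilon$ implies $g(x)>g(y)$. Constants may depend on $\varepsilon$ and $\tau$, but not on the matrix. Write $\mu=\mu(x)=\sum x_i$. A polynomial of degree $k$ in 1-local functions is $k$-local.

**Windows.** Call $j$ a *breakpoint* if $j=0$ or $\lfloor4\alpha_j/\varepsilon\rfloor\ne\lfloor4\alpha_{j-1}/\varepsilon\rfloor$. There are at most $b=1+4/\varepsilon$ breakpoints. Put $\beta=\tau/(2b+3)$. We may assume $\tau<\frac12$.

Start with all breakpoints as *centers* and with $r=n^{1/2+\beta}$. While two centers are closer than $n^\beta r$, delete one and multiply $r$ by $n^{2\beta}$. At the end:

—$r\le n^{1/2+(2b+1)\beta}$;

—the centers $c_j$ are at least $n^\beta r$ apart;

—every breakpoint is within $r$ of a center.

*Window* $j$ is the interval $|\mu-c_j|\le5r$.

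Call a function on the cube *cheap* if it is $k$-local and bounded by $e^k$, for some $k\le r(\log n)^{O(1)}$. Sums of $n^{O(1)}$ cheap functions are cheap, and so are products of boundedly many.

We use the amplifying polynomial $A_s(y)=\Pr(\mathrm{Bin}(s,y)>s/2)$, of degree at most $s$. It maps $[0,1]$ into itself. It is at most $e^{-s/18}$ on $[0,\frac13]$ and at least $1-e^{-s/18}$ on $[\frac23,1]$.

**Step 1: on window $j$, $F$ is within $o(1)$ of a cheap function $G_j$.**

The discrete Fourier transform of $\alpha_0,\dots,\alpha_n$ writes $F$ as a combination of $n+1$ products
$$\prod_i(1-x_i+x_ie^{\mathrm i\theta}),\qquad|\theta|\le\pi,$$
with coefficients of modulus at most 1. It suffices to approximate each product within $O(n^{-2})$ and take the real part of the combination.

Let $f(x)=e^{-\mathrm i\theta x}(1-x+xe^{\mathrm i\theta})$ and $y=x(1-x)\theta^2$. Then
$$|f-1|\le y/2,\qquad-\log|f|\ge x(1-x)(1-\cos\theta)\ge2y/\pi^2.$$
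So the principal argument satisfies $|\arg f|\le\pi y/2\le-8\log|f|$, where $\arg0=0$. Put $L=2\log n$ and
$$X=\sum_i\min(-\log|f(x_i)|,L),\qquad Y=\sum_i\arg f(x_i).$$
These are 1-local, with $0\le X\le nL$ and $|Y|\le8X$. The product is within $n^{-2}$ of $e^{\mathrm i\theta\mu}e^{-X+\mathrm iY}$.

On the window, $e^{\mathrm i\theta\mu}$ is within $n^{-2}$ of its Taylor polynomial at $c_j$ of degree $O(r)$. That polynomial is cheap.

Let $T$ be a Taylor polynomial of the exponential, of degree $O(L)$, evaluated at $-X+\mathrm iY$ and accurate to $n^{-2}$ whenever $X\le10L$. On the whole cube, $|T|\le n^{O(L)}$.

The function $e^{-u}$ can be approximated on $[0,N]$, within any fixed error, by a polynomial of degree $O(\sqrt N)$ [SV14]. Apply this to $e^{-X/(5L)}$ and rescale slightly. We obtain a polynomial in $X$ of degree $O(\sqrt n)$ that maps $[0,nL]$ into $[0,1]$, is at least $\frac23$ for $X\le L$, and is at most $\frac13$ for $X\ge10L$. Compose it with $A_s$, for a sufficiently large $s=O(\log^2n)$, and call the result $\zeta(X)$.

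Then $\zeta(X)T$ is cheap and is within $O(n^{-2})$ of $e^{-X+\mathrm iY}$. For $X\le L$ this is because $\zeta$ is close to 1. For $X>L$, both quantities are $O(n^{-2})$. Multiplying the two approximations completes the step.

**Step 2: separating the windows.** There is a polynomial $\chi_j(\mu)$ of bounded degree with $0.9\le\chi_j\le1$ on window $j$ and $|\chi_j|\le1/n$ on the other windows.

To construct it, let $\ell_1\le\ell_2\le\cdots$ be the distances from $c_j$ to the other centers. Put
$$\chi_j(\mu)=\prod_i\big(1-(\mu-c_j)^2/\ell_i^2\big)^{m_i},$$
where the integers $m_i$ are chosen in turn so that $\beta m_i\ge2+2\sum_{i'<i}m_{i'}$.

On window $j$, each base lies in $[1-O(n^{-2\beta}),1]$. On the window at distance $\ell_i$, the $i$th base is $O(n^{-\beta})$. There the later bases have modulus at most 1, and the earlier ones at most $n^2$. This gives both properties.

Now put
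$$G=\sum_jA_s(\chi_j^2)\,G_j,$$
where $s$ is a large constant times $\log(n+\max_j\|G_j\|_\infty)$. Then $G$ is cheap, and $|G-F|\le\varepsilon/4$ on every window. Let $B=\|G\|_\infty$.

**Step 3: a ramp between the windows.** Let $\Psi$ be a polynomial with
$$\Psi'(\mu)=\sum_j\Big(\frac{(\mu-c_j)\chi_j(\mu)}{3r}\Big)^{2t},$$
where the integer $t$ is a large constant times $\log(n+B)$. Then $\Psi$ is nondecreasing.

For $|\mu-c_j|\le2r$, every base has modulus at most $\frac23$. So $\Psi$ rises by at most $\varepsilon/4$ across this interval. For $4r\le|\mu-c_j|\le5r$, the $j$th base has modulus at least $1.2$. So $\Psi$ rises by more than $2B$ across each of these two *collars*.

Define $g(x)=\Psi(\mu(x))+G(x)$. It is $k$-local with $k\le r(\log n)^{O(1)}\le n^{1/2+\tau}/2$.

**Step 4: verification.** Suppose $F(x)>F(y)+\varepsilon$. By Chebyshev's inequality, the number of true parents is within $r$ of its mean with probability $1-o(1)$.

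There must be a breakpoint $j$ with $\mu(y)-r\le j\le\mu(x)+r$. Otherwise monotonicity would give $\alpha_i\le\alpha_{i'}+\varepsilon/4$ whenever $i\le\mu(x)+r$ and $i'\ge\mu(y)-r$, and hence $F(x)-F(y)\le\varepsilon/4+o(1)$. So some center $c$ satisfies
$$\mu(x)\ge c-2r,\qquad\mu(y)\le c+2r.$$
There are three cases.

—If $\mu(x)\le\mu(y)$, both means are within $2r$ of $c$. Then $g(x)-g(y)>\varepsilon-\varepsilon/2-\varepsilon/4>0$.

—If $\mu(x)>\mu(y)$ and both lie in the window of $c$, then $\Psi(\mu(x))\ge\Psi(\mu(y))$ and $G(x)>G(y)$.

—Otherwise $[\mu(y),\mu(x)]$ contains a collar. Then $\Psi(\mu(x))-\Psi(\mu(y))>2B\ge G(y)-G(x)$.

In every case $g(x)>g(y)$. □
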